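\documentclass[letterpaper,11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Recommendations with Optimally Sparse Comparison Data:\\ Global Convergence Without a Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a recommender system that must learn a rank-$r$ utility matrix from pairwise comparisons, with $n$ users and items in total. Sankagiri, Etesami and Grossglauser showed that projected gradient descent succeeds, given a warm start, noiseless outcomes, and a number of comparisons quadratic in the rank, the incoherence $\mu$ and the condition number. We give a gradient method on low-rank factors that needs only $O(\mu rn\log n)$ comparisons, and we show that this order is necessary. The method converges exponentially from any starting point, at a rate independent of the dimension, rank, incoherence and condition number. It also handles binary outcomes, with mean squared error $O(rn\log n/m)$ from $m$ comparisons. The same proof applies to matrix completion, where it removes the extra logarithm and the condition number from the best known nonconvex guarantee. Our main tool is a concentration inequality that holds uniformly over incoherent matrices at the optimal sample size.
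\end{abstract}

\tableofcontents

\section{Introduction}

A recommender system sees very little of each user, so it has to pool information across users. The usual way to do so is to posit that the matrix of user-item utilities has low rank. When the feedback consists of ratings, estimating this matrix is the matrix completion problem. Much feedback is relative, however: a user is shown two items and picks one. A standard model lets the probability of this choice be a known increasing function of the difference of the two utilities. We ask how many such comparisons an efficient algorithm needs.

Convex estimators for this model were analyzed in \cite{park,negahban}. They optimize over the whole utility matrix, whereas large systems work with low-rank factors. Sankagiri, Etesami and Grossglauser \cite{seg} gave the first guarantee for the factored, nonconvex problem. In terms of their incoherence parameter $\mu_Z$, the rank $r$, the condition number $\kappa$ and a link parameter $\tau_Z$, their theorem needs order $(\mu_Zr\kappa/\tau_Z)^2n\log n$ comparisons, and order $(\mu_Zr\kappa/\tau_Z)^2$ iterations to halve the error. It assumes that a point close to the solution is supplied, and that choice probabilities are observed in place of choices. They leave three problems open: the warm start, the noise, and the quadratic dependence on $r$.

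In this work, we resolve all three with one algorithm (Theorem \ref{thm:main}). It needs order $\tau^{-2}\mu rn\log n$ comparisons, where $\mu\le\mu_Z\kappa$ is at most the usual coherence of the singular subspaces and $\tau\ge\tau_Z$. It may start from zero. It halves the error every $O(\tau^{-1}\log(2/\tau))$ gradient evaluations, until it reaches the noise level. The condition number appears nowhere in these bounds, and the sample size is optimal up to a constant for a fixed $\tau$ (Proposition \ref{prop:lower}).

Our algorithm adds a spectral step to projected gradient descent, so it differs from that of \cite{seg}. For their unmodified algorithm, we show that a sample size linear in $\mu_Zr$ suffices under their other hypotheses (Proposition \ref{prop:pgd}).

\section{Related Work}

\subsection{On Matrix Completion}
Completing a matrix of coherence $\mu$ requires order $\mu rn\log n$ entries \cite{ct}. Nuclear norm minimization was known to succeed within a factor $\log(2\mu r)$ of this bound \cite{dc}. Hariri \cite{hariri} and Yan et al.\ \cite{yan} recently removed that factor. Their results concern a convex program with exact linear observations.

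Guarantees for nonconvex methods were long superlinear in $r$ \cite{kmo,zl,tong,kelner}. The best bounds we know of are due to Cai, Lu and You \cite{cly}. They are $O(\mu rn\log n\log(n\kappa))$ for Riemannian gradient descent and $O(\mu rn\log n\log(2\mu r\kappa))$ for a Gauss--Newton method, both without noise. The second logarithm counts the independent batches of data used by their initialization. Corollary \ref{cor:mc} removes it.

\subsection{On Learning From Comparisons}
Park et al.\ \cite{park} and Negahban et al.\ \cite{negahban} bound the error of convex estimators under binary outcomes. For the logistic link and bounded utilities, the latter obtain mean squared error of order $rn\log n/m$ and prove that it is minimax up to the logarithm. More recently, Fan, Kwon and Zhu \cite{fkz} and Li, Simchi-Levi and Sun \cite{lss} have developed entrywise bounds and inference for low-rank preference models. The method of \cite{lss} starts from a convex program, treats $r$ as fixed, and uses $\mathrm{poly}(\mu,r,\kappa)\,n\,\mathrm{polylog}\,n$ comparisons. Our guarantees are in the Frobenius norm and do not imply entrywise ones. The closest work to ours is \cite{seg}, whose sampling model we adopt.

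\subsection{Our Technical Contributions}
Our first contribution is a two-sided concentration inequality (Lemma \ref{lem:conc}). It holds simultaneously for all the error matrices that our algorithm can produce, so every iteration may reuse the same data. Its proof compares level sets at all scales, as in Bourgain \cite{bourgain} and Haviv and Regev \cite{hr}, and describes these sets by the updates of a mirror descent. Compression by entropic descent is the approach of Burstein, Iosevich and Krause \cite{bik1,bik2} to bounded orthonormal systems, and we claim no novelty for that mechanism. The use of Grothendieck's inequality in collaborative filtering goes back to \cite{ss}, and related inequalities with extra logarithms follow from \cite{sst}. What we add is a decomposition of the error into a tangent part and layers of bounded max-norm. The total cost of describing these pieces does not depend on any singular values.

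Our second contribution is a descent direction that stays within the scope of this inequality. We trim the gradient at every spectral scale, and give each user and item one leverage budget shared by all scales. Trimming heavy rows appears in \cite{kmo,kelner}, preconditioned projections in \cite{tong}, and our averaging step is that of Frank and Wolfe \cite{fw}.

\section{Model}

\subsection{The Data Generation Process}\label{sec:data}
There are $n_1\ge2$ users and $n_2\ge2$ items. Put $n=n_1+n_2$ and $n_{\min}=\min\{n_1,n_2\}$. The utility matrix $X^*\in\R^{n_1\times n_2}$ has rank $r$ and compact SVD $U^*\Sigma^*V^{*T}$, with singular values $\sigma_1^*\ge\dots\ge\sigma_r^*$.

The data are $m$ i.i.d.\ points $((u_k;i_k,j_k),w_k)$. The user $u_k$ is uniform, and $(i_k,j_k)$ is an independent uniform pair of distinct items. With $z_k^*=X^*_{u_ki_k}-X^*_{u_kj_k}$ and a known link function $g$, we assume
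\[
\E[w_k\mid u_k,i_k,j_k]=g(z_k^*),\qquad |w_k-g(z_k^*)|\le\nu .
\]
The model of \cite{seg} is the case $\nu=0$. Binary choices are covered by $\nu=1$.

Adding a constant to a row of $X^*$ does not change the data. As in \cite{seg}, we therefore assume $X^*J=X^*$, where $J=I-11^T/n_2$.

\subsection{Notation}
We call users and items \emph{vertices}, and write $v\in k$ if $v$ is one of $u_k,i_k,j_k$. The rows of a factor $P$ are $P_v$ and its columns are $P^a$. The operator, Frobenius and nuclear norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$. The largest absolute entry is $\norm{\cdot}_\infty$ and the largest row norm is $\norm{\cdot}_{2,\infty}$. A number is \emph{dyadic} if it is an integer power of two.

Let $A_k=e_{u_k}(e_{i_k}-e_{j_k})^T$, $\gamma=2/(n_1(n_2-1))$ and $p=\gamma m$. Define
\[
\D(F)=\frac1p\sum_k\ip{A_k}{F}^2,\qquad \D_+(F)=\frac1p\sum_k\big(F_{u_ki_k}^2+F_{u_kj_k}^2\big).
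\]
Then $\D\le2\D_+$, $\E\D(F)=\norm{FJ}_F^2$ and $\E\D_+(F)\le\norm{F}_F^2$. We fix a failure probability $\delta\in(0,1)$ and put $\ell=\log(n/\delta)$.

\subsection{Important Parameters}
\paragraph{Incoherence} Let
\[
\mu=\frac{n_{\min}}{r}\max\big\{\norm{U^*}_{2,\infty}^2,\norm{V^*}_{2,\infty}^2\big\}\ge1 .
\]
The parameter of \cite{seg} is $\mu_Z=n\norm{Z^*}_{2,\infty}^2/\norm{Z^*}_F^2$, where $Z^*$ stacks $U^*\Sigma^{*1/2}$ on $V^*\Sigma^{*1/2}$. Each row of $U^*$ or $V^*$ has squared norm at most $\norm{Z^*}_{2,\infty}^2/\sigma_r^*\le2\mu_Zr\kappa/n$, where $\kappa=\sigma_1^*/\sigma_r^*$. Hence $\mu\le\mu_Z\kappa$.

\paragraph{Link Function Bounds} Let $\mathcal I$ be a known closed interval containing all the differences $X^*_{ui}-X^*_{uj}$. We assume that $g$ is continuously differentiable with $0<\xi\le g'\le\Xi$ on $\mathcal I$, and set $\tau=\xi/\Xi$. The parameter $\tau_Z$ of \cite{seg} is the ratio of the minimum to the maximum of $g'(x)g'(y)/(g(x)(1-g(x)))$ over such an interval. We may therefore take $\tau\ge\tau_Z$.

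\subsection{The Loss Function}
Let $\bar g$ agree with $g$ on $\mathcal I$ and continue along its tangent lines outside $\mathcal I$. We use the matching loss \cite{ahw}
\[
\Loss(X)=\frac1{p\Xi}\sum_k\int_0^{\ip{A_k}{X}}(\bar g(z)-w_k)\,dz .
\]
For the logistic link and score differences in $\mathcal I$, this is the negative log-likelihood up to normalization. Its gradient is
\[
\nabla\Loss(X)=\sum_k\phi_k(X)A_k,\qquad \phi_k(X)=\frac{\bar g(\ip{A_k}{X})-w_k}{p\Xi}.
\]

\section{Algorithm and Result}

The algorithm uses the parameters
\begin{equation}\label{eq:params}
\bar\rho=\sqrt{\frac{c_0p}{\ell}},\quad \theta=\frac{C_1\sqrt p}{\bar\rho},\quad \eta=\frac{C_2}{\tau},\quad \beta=\frac{c_3}{\eta},\quad \rho=\beta\bar\rho,\quad K=\Big\lceil\frac2\beta\log\eta\Big\rceil,
\end{equation}
where $c_0,c_3\in(0,1]$ and $C_1,C_2\ge3$ are absolute constants chosen in the proof. It has two subroutines.

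The first makes a factor incoherent. For a positive diagonal matrix $\Sigma$, let $\mathcal P_{\Sigma,\rho}(M)$ minimize $\norm{(P-M)\Sigma}_F$ subject to $\norm{P}_{2,\infty}\le\rho$. This projection acts on each row separately. Define
\[
\mathsf{Clip}_\Sigma(U)=\tilde U\big(I+(\tilde U-U)^T(\tilde U-U)\big)^{-1/2},\qquad \tilde U=\mathcal P_{\Sigma,\rho}(U).
\]

The second, Algorithm \ref{alg:spec}, finds directions that the current factors miss. For $\psi\in\R^m$, define the \emph{load} of a vertex by
\[
d_v(\psi)=\Big(\sum_{k:\,v\in k}\psi_k^2+\frac{\norm{\psi}^2}{n}\Big)^{1/2}.
\]
Each $d_v$ is a norm, and $\sum_vd_v(\psi)^2=4\norm{\psi}^2$.

\begin{algorithm}[htbp]
\caption{$\mathsf{Spectral}(\psi)$}\label{alg:spec}
\begin{algorithmic}
\STATE $G\gets\sum_k\psi_kA_k$
\FOR{dyadic $s$, in decreasing order}
\STATE $I_s\gets\{v:\ \theta d_v(\psi)\le s\text{ and }\sum_{s'>s}\norm{(Z_{s'})_v}^2\le\bar\rho^2\}$
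\STATE $G_s\gets G$ with the rows and columns outside $I_s$ set to zero
\STATE Find $P,Q$, each with $r$ orthonormal columns, with $\lambda_{s,a}:=(P^a)^TG_sQ^a\ge\sigma_a(G_s)/2$ for $a\le r$
\STATE Keep only the columns $a$ with $\lambda_{s,a}\ge s$
\STATE $Z_s=(P_s,Q_s)\gets(P,Q)$, with each row that is outside $I_s$ or has norm above $\bar\rho$ set to zero
\ENDFOR
\STATE {\bfseries Output:} $H=\sum_ssP_sQ_s^T$
\end{algorithmic}
\end{algorithm}

No column is kept unless $\norm{\psi}/\sqrt n\le s\le\sqrt{2m}\norm{\psi}$, so only $O(\log m)$ scales need to be run. The top $r$ singular vectors of $G_s$ are a valid choice of $P,Q$. The factor $1/2$ also admits the approximations produced by $O(\log n)$ randomized block power iterations \cite{musco}.

\begin{algorithm}[htbp]
\caption{Projected Gradient Descent with Spectral Steps}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} any $Y^0$ of rank at most $r$, for example $Y^0=0$
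\FOR{$t=0,1,\dots$}
\STATE $U\Sigma V^T\gets$ compact SVD of $Y^t$ (with empty factors if $Y^t=0$)
\STATE $\hat U\gets\mathsf{Clip}_\Sigma(U)$,\quad $\hat V\gets\mathsf{Clip}_\Sigma(V)$,\quad $X_0\gets\hat U\Sigma\hat V^T$
\FOR{$q=0,\dots,K-1$}
\STATE $\psi\gets\eta\phi(X_q)$,\quad $G\gets\eta\nabla\Loss(X_q)$
\STATE $P\gets\mathcal P_{\Sigma,2\rho}(G\hat V\Sigma^{-1})$,\quad $Q\gets\mathcal P_{\Sigma,2\rho}(G^T\hat U\Sigma^{-1})$
\STATE $W_q\gets P\Sigma\hat V^T+\hat U\Sigma Q^T+\mathsf{Spectral}(\psi)$
\STATE $X_{q+1}\gets(1-\beta)X_q+\beta(X_0-W_q)$
\ENDFOR
\STATE $Y^{t+1}\gets$ a best rank-$r$ approximation of $X_KJ$ in Frobenius norm
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} never forms a dense $n_1\times n_2$ matrix. Gradients have at most $2m$ nonzero entries, and iterates are stored as factors with $O(Kr\log m)$ columns.

\begin{theorem}\label{thm:main}
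There are absolute constants $c_0,C_1,C_2,c_3,C_4$ with the following property. Suppose that the data follow Section \ref{sec:data} and
\[
m\ge C_4\,\tau^{-2}\mu rn\log(n/\delta).
\]
Then, with probability at least $1-\delta$, for every $Y^0$ of rank at most $r$ and every $t\ge0$, the iterates of Algorithm \ref{alg:main} satisfy
\[
\frac{\norm{Y^t-X^*}_F^2}{n_1n_2}\le4^{-t}\,\frac{\norm{Y^0-X^*}_F^2}{n_1n_2}+C_4\,\frac{\nu^2}{\xi^2}\cdot\frac{rn\log(n/\delta)}{m}.
\]
\end{theorem}

When $\nu=0$, the iterates converge to $X^*$ exactly. In that case one can also apply the theorem to the outcomes $g^{-1}(w_k)$ with the identity link, for which $\tau=1$. Thus $C_4\mu rn\log(n/\delta)$ noiseless comparisons suffice for every link. No method does better by more than a constant factor.

\begin{proposition}\label{prop:lower}
Let $n_1=n_2=N\ge4$, $\nu=0$ and $\mu\ge1$. Suppose that $r$ divides $N$ and that $N/(\mu r)$ is an even integer. Fix any $\Sigma^*$. If $m\le\frac18\mu rN\log N$, then for every estimator $\hat X$ there is an $X^*$ with these parameters for which $\norm{\hat X-X^*}_F\ge\sigma_r^*\sqrt{r/N}$ with probability at least $1/4$.
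\end{proposition}

The proof of Theorem \ref{thm:main} also covers ratings.

\begin{corollary}\label{cor:mc}
Suppose that the entries $(u_k,i_k)$ are i.i.d.\ uniform and $z_k^*=X^*_{u_ki_k}$. Then Theorem \ref{thm:main} holds with $A_k=e_{u_k}e_{i_k}^T$, $p=m/(n_1n_2)$ and $J=I$. In particular, Algorithm \ref{alg:main} solves exact matrix completion from $C_4\mu rn\log(n/\delta)$ entries, whatever the condition number.
\end{corollary}

Finally, we return to the original algorithm.

\begin{proposition}\label{prop:pgd}
Theorem 4.1 of \cite{seg} holds with the same algorithm, warm start, stepsize and rate when its sample condition is replaced by $m\ge C\mu_Zr\kappa(\kappa+\tau_Z^{-1})\,n\log(n/\delta)$, for an absolute constant $C$.
\end{proposition}

\section{Proof Outline}\label{sec:outline}

Since $p\ge2m/(nn_{\min})$, a large enough $C_4$ ensures
\begin{equation}\label{eq:standing}
\norm{U^*}_{2,\infty}\le\rho,\qquad\norm{V^*}_{2,\infty}\le\rho,\qquad m\ge n\ell .
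\end{equation}
We assume \eqref{eq:standing} in all the lemmas. Unnumbered constants $C,c>0$ are absolute and may change between lines. They may depend on $C_1$, which is fixed first, in Appendix \ref{app:corr}. They never depend on $c_0,C_2,c_3$.

We measure progress by $h(X)=\Loss(X)-\Loss(X^*)-\ip{\nabla\Loss(X^*)}{X-X^*}$. The Hessian of $h$ lies between $\tau\D$ and $\D$. So we first compare $\D$ with the Frobenius norm, and then show that the algorithm decreases $h$.

\paragraph{Showing Strong Convexity and Smoothness}
Let $T=\{U^*Q^T+PV^{*T}\}$ be the tangent space at $X^*$. The max-norm $\norm{F}_{\max}$ is the least value of $\norm{P}_{2,\infty}\norm{Q}_{2,\infty}$ over factorizations $F=PQ^T$.

Let $x$ assign a dyadic number or zero to each vertex. The blocks
\begin{equation}\label{eq:blocks}
\{u:x_u=a\}\times\{i:x_i\ge a\},\qquad\{u:x_u>a\}\times\{i:x_i=a\},
\end{equation}
with $a$ dyadic or zero, partition the entries. We call $F$ \emph{layered with profile $x$} if, for every $a$, both of these blocks of $F$ have max-norm at most $a$.

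\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, the following holds for all $F=F^0+F^1$ with $F^0\in T$ and $F^1$ layered with any profile $x$. Writing $\Lambda=\rho^2\norm{F^0}_F^2+\norm{x}^2$,
\[
\D_+(F)\le C\Big(\norm{F}_F^2+\frac\ell p\Lambda\Big),\qquad\norm{FJ}_F^2\le C\Big(\D(F)+\frac\ell p\Lambda\Big).
\]
\end{lemma}

Layered matrices arise from factorizations. Put
\[
\pi(F)=\inf_{F=PQ^T}\norm{P}_F\norm{Q}_{2,\infty},\qquad\norm{F}_\pi=\max\{\pi(F),\pi(F^T)\}.
\]
By Lemma \ref{lem:pi}, $\norm{\cdot}_\pi$ is a norm and every $F$ is layered with $\norm{x}\le3\norm{F}_\pi$. We track the iterates in the norm
\[
\N(F)=\norm{F}_F+\frac{\norm{F}_*}{\sqrt r}+\inf_{F^0\in T}\Big(\norm{F^0}_F+\frac{\norm{F-F^0}_\pi}{\bar\rho}\Big).
\]
As $\rho\le\bar\rho$ and $\ell\bar\rho^2/p=c_0\le1$, Lemma \ref{lem:conc} gives, for all $F$,
\begin{equation}\label{eq:rip}
\D(F)\le C\N(F)^2,\qquad\norm{FJ}_F^2\le C\D(F)+Cc_0\N(F)^2 .
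\end{equation}

The noise enters only through $\zeta=\max\{\norm{\nabla\Loss(X^*)},\ \theta\max_vd_v(\phi(X^*))\}$.

\begin{lemma}\label{lem:noise}
With probability at least $1-\delta/2$, $\zeta^2\le Cc_0^{-1}(\nu/\Xi)^2\,n_1n_2\,n\ell/m$.
\end{lemma}

The rest of the argument is deterministic, on the event of Lemma \ref{lem:conc}.

\paragraph{Showing Descent}
Fix an outer iteration and let $\Delta=\norm{Y^t-X^*}_F$. Call $F$ \emph{$b$-regular} if $F=P\Sigma'Q^T$, where $\Sigma'$ is positive diagonal of size at most $r$ and
\[
\norm{P},\norm{Q}\le1,\qquad\norm{P}_{2,\infty},\norm{Q}_{2,\infty}\le\rho,\qquad\norm{P\Sigma'}_F,\norm{Q\Sigma'}_F\le b .
\]
The error splits into two terms that the factor steps can remove and two regular terms.

\begin{lemma}\label{lem:decomp}
\begin{enumerate}
\item[(a)] $X_0-X^*=P^*\Sigma\hat V^T+\hat U\Sigma Q^{*T}+F_1+F_2$, where $F_1,F_2$ are $9\Delta$-regular, the rows of $P^*,Q^*$ have norm at most $2\rho$, and $\norm{P^*\Sigma}_F,\norm{Q^*\Sigma}_F\le3\Delta$.
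\item[(b)] If $\norm{P}_{2,\infty}\le2\rho$, then $\N(P\Sigma\hat V^T)\le C(\norm{P\Sigma}_F+\Delta)$. The analogous bound holds for $\hat U\Sigma Q^T$.
\item[(c)] $\N(X_0-X^*)\le C\Delta$.
\end{enumerate}
\end{lemma}

The spectral step takes care of the regular terms. In Algorithm \ref{alg:spec}, let $r_s$ be the number of columns kept at scale $s$, and let $\lambda_s$ be the sum of the corresponding $\lambda_{s,a}$. Put
\[
\Gamma^2=\sum_ss\lambda_s\ \ge\ \sum_ss^2r_s .
\]

\begin{lemma}\label{lem:spec}
Let $C_1$ be large enough and $c_3$ small enough. For any $X$, let $G=\eta\nabla\Loss(X)$ and $H=\mathsf{Spectral}(\eta\phi(X))$. Then
\begin{enumerate}
\item[(a)] $\N(H)\le C\Gamma$;
\item[(b)] $\ip GH\ge\Gamma^2/2$;
\item[(c)] $\ip GF\le\Gamma^2/8+C\big(b^2+r\eta^2\zeta^2+\beta\eta^2h(X)\big)$ for every $b$-regular $F$.
\end{enumerate}
\end{lemma}

In Appendix \ref{app:main}, we combine these lemmas to show that the inner loop reduces $\eta h(X_q)$ to order $\Delta^2+r\eta^2\zeta^2$ and leaves $\N(X_K-X^*)^2$ of the same order. By \eqref{eq:rip}, this halves the error up to the noise term.

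\section{Conclusion}
A gradient method on low-rank factors can learn utilities from the optimal number of comparisons. It needs no warm start, tolerates binary outcomes, and is unaffected by the condition number. Our results are theoretical: we have not optimized the constants, and we report no experiments. It remains open whether plain gradient descent from a random start has the same guarantee, and whether the logarithm in our noise term can be removed.

\appendix

\section{Helper Lemmas}

\subsection{Standard Inequalities}
A binomial variable $B$ with mean $\bar B$ satisfies $\E e^{B}\le e^{2\bar B}$ and $\E e^{-B}\le e^{-\bar B/2}$. By Markov's inequality,
\begin{equation}\label{eq:binom}
\Pr(B\ge2\bar B+y)\le e^{-y},\qquad\Pr(\bar B\ge2B+2y)\le e^{-y}.
\end{equation}

We use the matrix Bernstein inequality \cite{tropp} in the following form. Let $M_k$ be independent centered $n_1\times n_2$ matrices with $\norm{M_k}\le L$. If $\sum_k\E M_kM_k^T$ and $\sum_k\E M_k^TM_k$ have norm at most $b$, then $\norm{\sum_kM_k}\le C(\sqrt{b\ell}+L\ell)$ with probability at least $1-\delta/4$.

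We use Grothendieck's inequality in its dual form \cite{ss}: a matrix of max-norm at most $a$ is $2a$ times a convex combination of matrices $yz^T$, where $y$ and $z$ are sign vectors.

\subsection{Factorizations Give Layers}
\begin{lemma}\label{lem:pi}
$\norm{\cdot}_\pi$ is a norm, and every $F$ is layered with a profile satisfying $\norm{x}\le3\norm{F}_\pi$.
\end{lemma}
\begin{proof}
Homogeneity is clear, and $\pi(F)\ge\norm{F}_\infty$. Given factorizations of two matrices, rescale each so that $\norm{P}_F=\norm{Q}_{2,\infty}$, and concatenate them. This proves the triangle inequality.

For $F\ne0$, write $F=PQ^T=P'Q'^T$ with $\norm{Q}_{2,\infty},\norm{P'}_{2,\infty}\le1$ and $\norm{P}_F^2,\norm{Q'}_F^2\le\frac98\norm{F}_\pi^2$. Let $x_u$ and $x_i$ be $\norm{P_u}$ and $\norm{Q'_i}$ rounded up to dyadic numbers, with zero left unchanged. The first factorization bounds the first block in \eqref{eq:blocks}, and the second bounds the second. Finally, $\norm{x}^2\le4\norm{P}_F^2+4\norm{Q'}_F^2\le9\norm{F}_\pi^2$.
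\end{proof}

\subsection{Approximation at All Scales}
\begin{lemma}\label{lem:ascent}
Let $\Psi$ be a smooth function of a matrix $\Theta$, with $\Psi(0)=0$ and $\partial^2\Psi/\partial\Theta_{ui}^2\le1$ everywhere, for every entry. Suppose that $\ip\Theta F-\Psi(\Theta)\le\Phi$ for all $\Theta$. Then there are lists $L_0,L_1,\dots$ of signed matrix units $\pm e_ue_i^T$ such that
\[
\sum_l4^{-l}|L_l|\le2\Phi,\qquad\norm{F-\nabla\Psi(\Theta_l)}_\infty\le2^{-l}\ \text{ for all } l,\qquad\text{where }\Theta_l=\sum_{l'\le l}2^{-l'}\sum_{M\in L_{l'}}M .
\]
\end{lemma}
\begin{proof}
Start from $\Theta=0$ and run phases $l=0,1,\dots$. In phase $l$, while some entry of $F-\nabla\Psi(\Theta)$ exceeds $t=2^{-l}$ in absolute value, move that entry of $\Theta$ by $t$ in the same direction, and record the move in $L_l$. Each move increases $\ip\Theta F-\Psi(\Theta)$ by at least $t^2-t^2/2$. This quantity starts at zero and never exceeds $\Phi$.
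\end{proof}

\section{Initial Lemmas}

\subsection{Properties of the Loss}
Since $\xi\le\bar g'\le\Xi$, for all $X$ and $F$,
\begin{equation}\label{eq:breg}
\frac\tau2\D(F)\le h(X+F)-h(X)-\ip{\nabla h(X)}F\le\frac12\D(F).
\end{equation}
Also $h(X^*)=0$ and $\nabla h(X^*)=0$. With $z_k=\ip{A_k}X$, we have $p\Xi\,h(X)=\sum_k\int_{z_k^*}^{z_k}(\bar g(z)-\bar g(z_k^*))\,dz$. Inserting the factor $\bar g'(z)/\Xi\le1$ in each integral gives
\begin{equation}\label{eq:coco}
p\,\norm{\phi(X)-\phi(X^*)}^2\le2h(X).
\end{equation}

\subsection{Proof of Lemma \ref{lem:decomp}}
Write $Y=Y^t$, $\Pi_U=U^*U^{*T}$, $\Pi_V=V^*V^{*T}$, $\bar U=\Pi_UU$ and $\bar V=\Pi_VV$. By \eqref{eq:standing}, the rows of $\bar U$ have norm at most $\rho$. Moreover,
\[
\norm{(U-\bar U)\Sigma}_F=\norm{(I-\Pi_U)(Y-X^*)}_F\le\Delta .
\]
So $B=\tilde U-U$ satisfies $\norm{B\Sigma}_F\le\Delta$, by the definition of the projection.

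Let $M=(I+B^TB)^{-1/2}$, so that $\hat U=\tilde UM=UM+BM$. Both $M$ and $BM$ are contractions. Hence $\norm{\hat U}_{2,\infty}\le\rho$ and $\norm{\hat U}\le2$. Comparing eigenvalues gives $(I-M)^2\preceq B^TB$ and $MB^TBM\preceq B^TB$. Therefore
\[
\norm{(\hat U-U)\Sigma}_F\le\norm{(I-M)\Sigma}_F+\norm{BM\Sigma}_F\le2\Delta .
\]
It follows that $P^*=\hat U-\bar U$ satisfies $\norm{P^*}_{2,\infty}\le2\rho$, $\norm{P^*}\le3$ and $\norm{P^*\Sigma}_F\le3\Delta$. The same bounds hold for $\hat V$ and $Q^*=\hat V-\bar V$.

(a) Expanding $\Pi_UY\Pi_V=(\hat U-P^*)\Sigma(\hat V-Q^*)^T$ gives the stated identity, with
\[
F_1=(-P^*/3)(9\Sigma)(Q^*/3)^T,\qquad F_2=\Pi_U(Y-X^*)\Pi_V .
\]
The first matrix is $9\Delta$-regular by the bounds above. The singular vectors of the second lie in the column spaces of $U^*$ and $V^*$, so its SVD shows that it is $\Delta$-regular.

(b) The matrix $P\Sigma\hat V^T$ has rank at most $r$ and Frobenius norm at most $2\norm{P\Sigma}_F$. Split it as $P\Sigma\bar V^T+P\Sigma Q^{*T}$. The first term lies in $T$ and has Frobenius norm at most $\norm{P\Sigma}_F$. Attaching $\Sigma$ to either factor of the second gives $\norm{P\Sigma Q^{*T}}_\pi\le2\rho\max\{\norm{P\Sigma}_F,3\Delta\}$.

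(c) A $b$-regular $F$ has rank at most $r$, $\norm{F}_F\le b$ and $\norm{F}_\pi\le\rho b$. Thus $\N(F)\le3b$. Now combine (a) and (b). \qed

\section{Concentration Results}

\subsection{Proof of Lemma \ref{lem:conc}}
If $\Lambda=0$, then $F=0$. Otherwise, multiply $F^0$, $F^1$ and $x$ by a dyadic number so that $1/4<\Lambda\le1$. Let $\mathcal P_T$ be the orthogonal projection onto $T$. By \eqref{eq:standing},
\[
\norm{\mathcal P_T(e_ue_i^T)}_F^2\le\norm{U_u^*}^2+\norm{V_i^*}^2\le2\rho^2 .
\]
In particular, $\norm{F}_\infty\le\sqrt2+1$.

\paragraph{Step 1: approximating the pieces.}
Apply Lemma \ref{lem:ascent} to $F^0$ with $\Psi(\Theta)=\norm{\mathcal P_T\Theta}_F^2/(4\rho^2)$. Its hypotheses hold with $\Phi=\rho^2\norm{F^0}_F^2$.

Next, consider a nonempty block $S\times S'$ in \eqref{eq:blocks} with $a>0$. For $\Theta\in\R^{S\times S'}$, put
\[
\Psi(\Theta)=4a^2\log\E\exp\big(y^T\Theta z/(2a)\big),
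\]
where $y,z$ are independent uniform sign vectors. The second derivative in $\Theta_{ui}$ is the variance of $y_uz_i$ under a tilted measure, so it is at most one. Let $F'$ be this block of $F^1$. Grothendieck's inequality gives
\[
\ip\Theta{F'}\le2a\max_{y,z}y^T\Theta z\le\Psi(\Theta)+4a^2(|S|+|S'|)\log2 .
\]
So Lemma \ref{lem:ascent} applies to $F'$ with $\Phi=3a^2n_a$, where $n_a=\#\{v:x_v\ge a\}$. Summing over dyadic $a$,
\begin{equation}\label{eq:geo}
\sum_aa^2n_a\le\tfrac43\norm{x}^2 .
\end{equation}
Hence the values of $\Phi$ for $F^0$ and all the blocks sum to at most $8\Lambda\le8$.

\paragraph{Step 2: encoding.}
For each $l\ge0$, form a word $\omega_l$ from the following lists, in a fixed order, each ended by a separator:
\begin{itemize}
\item for each $a\in\{1,\frac12,\dots,2^{-l}\}$, the vertices with $x_v=a$;
\item for $F^0$, and for each of the $2(l+1)$ blocks with these values of $a$, the lists $L_0,\dots,L_l$ from Step 1 (empty for an empty block).
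\end{itemize}
The alphabet has $2n_1n_2+n+1\le n^2$ letters. There are $(l+1)(2l+4)$ separators, so the word determines $l$. By \eqref{eq:geo} and Lemma \ref{lem:ascent},
\begin{equation}\label{eq:length}
\sum_l4^{-l}|\omega_l|\le\sum_l4^{-l}(l+1)(2l+4)+\tfrac43+\tfrac43\cdot16\le C .
\end{equation}

As no $x_v$ exceeds one, the word determines the blocks with $a\ge2^{-l}$. It therefore determines the approximations $\nabla\Psi(\Theta_l)$ of these blocks and of $F^0$. Let $\hat F(\omega_l)$ be their sum, with each block padded by zeros. The decoding rule $\omega\mapsto\hat F(\omega)$ depends on $T$ and $\rho$, but not on $F$ or the data. The blocks are disjoint, and the omitted ones have entries of size below $2^{-l}$. Thus
\[
\norm{F-\hat F(\omega_l)}_\infty\le2\cdot2^{-l}.
\]

\paragraph{Step 3: a union bound over words.}
Let $f_F(u;i,j)$ denote either $|F_{ui}-F_{uj}|$ or $(F_{ui}^2+F_{uj}^2)^{1/2}$. To each word $\omega$ that can arise at a level $l$, associate the set of triplets
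\[
\mathcal E_\omega=\{f_{\hat F(\omega)}\ge5\cdot2^{-l}\}.
\]
Let $B_\omega$ count the samples in $\mathcal E_\omega$, and let $\bar B_\omega$ be its mean. By \eqref{eq:binom}, the inequalities
\begin{equation}\label{eq:words}
B_\omega\le2\bar B_\omega+6\ell|\omega|,\qquad\bar B_\omega\le2B_\omega+12\ell|\omega|
\end{equation}
hold for all words and both choices of $f$, except with probability at most $4\sum_{L\ge1}n^{2L}e^{-6\ell L}\le\delta/2$.

\paragraph{Step 4: summing over scales.}
Write $f=f_F$. Step 2 gives $|f-f_{\hat F(\omega_l)}|\le4\cdot2^{-l}$, so
\[
\{f\ge9\cdot2^{-l}\}\subseteq\mathcal E_{\omega_l}\subseteq\{f\ge2^{-l}\}.
\]
Since $f\le5$, each positive value of $f$ lies in $[9\cdot2^{-l},18\cdot2^{-l}]$ for some $l\ge0$. Hence, pointwise,
\[
\frac{f^2}{324}\le\sum_l4^{-l}\mathbf 1_{\mathcal E_{\omega_l}}\le\frac43f^2 .
\]
Multiply \eqref{eq:words} for $\omega_l$ by $4^{-l}$, sum over $l$, and use \eqref{eq:length}. We obtain
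\[
\sum_kf(u_k;i_k,j_k)^2\le C\big(m\E f^2+\ell\big),\qquad m\E f^2\le C\Big(\sum_kf(u_k;i_k,j_k)^2+\ell\Big).
\]
Dividing by $p$ and using $1<4\Lambda$ proves both claims. \qed

\subsection{Proof of Lemma \ref{lem:noise}}
Let $\varsigma=\nu/(p\Xi)$. The matrices $\phi_k(X^*)A_k$ are independent, centered, and of norm at most $\sqrt2\varsigma$. We have $\norm{\E A_kA_k^T}=2/n_1$ and $\norm{\E A_k^TA_k}=2/(n_2-1)$. Since $m\ge n\ell$, matrix Bernstein gives $\norm{\nabla\Loss(X^*)}^2\le C\varsigma^2m\ell/n_{\min}$ with probability at least $1-\delta/4$.

By \eqref{eq:binom}, with probability at least $1-\delta/4$, each vertex occurs in at most $4m/n_{\min}+2\ell$ samples. Then $d_v(\phi(X^*))^2\le C\varsigma^2m/n_{\min}$ for all $v$. The claim follows from $\theta^2=C_1^2\ell/c_0$ and $m/(p^2n_{\min})\le n_1n_2n/m$. \qed

\section{The Spectral Step}
This section proves Lemma \ref{lem:spec}. Write $\psi=\eta\phi(X)=\psi^0+\psi^*$, where $\psi^*=\eta\phi(X^*)$.

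\subsection{The Size of the Output}
Setting rows to zero does not increase operator norms. So $P_sQ_s^T$ has operator norm at most one and rank at most $r_s$. This gives $|\ip{P_sQ_s^T}{P_{s'}Q_{s'}^T}|\le r_s$, and therefore
\[
\norm{H}_F^2\le\sum_ssr_s\Big(s+2\sum_{s'<s}s'\Big)\le3\Gamma^2,\qquad
\norm{H}_*\le\sum_s\min\{rs,\Gamma^2/s\}\le4\sqrt r\,\Gamma .
\]
A row of $Z_s$ is nonzero only if that vertex has accumulated squared norm at most $\bar\rho^2$ at larger scales, and it then adds at most $\bar\rho^2$. Thus $\sum_s\norm{(Z_s)_v}^2\le2\bar\rho^2$ for every $v$. Concatenate the factors over all scales, and attach the weights $s$ to either side. This shows $\norm{H}_\pi\le\sqrt2\bar\rho\Gamma$ and proves (a).

\subsection{Correlation with the Gradient}\label{app:corr}
Fix $s$. Let $P,Q$ consist of the $r_s$ kept columns, before any rows are set to zero. Then $\lambda_s=\ip{G_s}{PQ^T}$ and $\ip G{P_sQ_s^T}=\ip{G_s}{P_sQ_s^T}$. Let $x$ list the row norms of $P$ and $Q$, with nonzero values rounded up to dyadic numbers. Thus $\norm{x}^2\le8r_s$. Define
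\[
M_{ui}=\frac{\ip{P_u}{Q_i}}{\max\{x_u,x_i,\bar\rho\}}.
\]
On the first block in \eqref{eq:blocks}, $M_{ui}=\ip{P_u}{Q_i/\max\{x_i,\bar\rho\}}$, so this block has max-norm at most $a$. The second block is handled symmetrically. Hence $M$ is layered with profile $x$. Also $\norm{M}_F^2\le r_s/\bar\rho^2$ and $\ell/p\le1/\bar\rho^2$. Lemma \ref{lem:conc} gives $\D_+(M)\le Cr_s/\bar\rho^2$.

For $u,i\in I_s$, the entry $(PQ^T-P_sQ_s^T)_{ui}$ is either zero or $\ip{P_u}{Q_i}$, and it is zero unless $\max\{x_u,x_i\}>\bar\rho$. Its absolute value is therefore at most $\max\{x_u,x_i\}|M_{ui}|$. Apply Cauchy--Schwarz over the sampled entries, and use $d_v(\psi)\le s/\theta$ on $I_s$:
\[
\ip{G_s}{PQ^T-P_sQ_s^T}^2\le\Big(2\sum_{v\in I_s}d_v(\psi)^2x_v^2\Big)\,p\D_+(M)\le\frac{16s^2r_s}{\theta^2}\cdot\frac{Cpr_s}{\bar\rho^2}=\frac{16C}{C_1^2}(sr_s)^2 .
\]
This $C$ comes from Lemma \ref{lem:conc} and does not depend on $C_1$. Fix $C_1$ so that $16C/C_1^2\le1/4$. Since $sr_s\le\lambda_s$, we get $\ip G{P_sQ_s^T}\ge\lambda_s/2$. Multiplying by $s$ and summing proves (b).

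\subsection{Comparison with a Regular Matrix}
We may assume $\psi\ne0$. The sets $I_s$ shrink as $s$ decreases. They contain every vertex for large $s$ and none for small $s$. So each vertex has a dyadic $s_v$ such that $v\notin I_s$ exactly when $s\le s_v$.

Let $F=P\Sigma'Q^T$ be $b$-regular, with $\Sigma'=\mathrm{diag}(\sigma_a)$. Assign to column $a$ the smallest dyadic scale $s(a)\ge\max\{32\sigma_a,2\eta\zeta\}$. Obtain $P',Q'$ from $P,Q$ by setting entry $(v,a)$ to zero whenever $s(a)\le s_v$. Write $F=P'\Sigma'Q'^T+R$.

\paragraph{The retained part.}
Let $F_{(s)}=\sum_{a:\,s(a)=s}\sigma_aP^a(Q^a)^T$. It has rank at most $r$ and operator norm at most $s/32$. Von Neumann's trace inequality gives
\[
\ip{G_s}{F_{(s)}}\le2\sum_{a\le r}\lambda_{s,a}\,\sigma_a(F_{(s)})\le\frac{s\lambda_s}{16}+2s\norm{F_{(s)}}_*,
\]
where we separated the terms with $\lambda_{s,a}\ge s$ from the others. Since $s(a)\le64\sigma_a+4\eta\zeta$, Cauchy--Schwarz gives
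\[
\sum_ss\norm{F_{(s)}}_*\le\sum_a(64\sigma_a+4\eta\zeta)\,\sigma_a\norm{P^a}\norm{Q^a}\le64b^2+4\eta\zeta\sqrt r\,b .
\]
Therefore
\begin{equation}\label{eq:kept}
\ip G{P'\Sigma'Q'^T}=\sum_s\ip{G_s}{F_{(s)}}\le\frac{\Gamma^2}{16}+C(b^2+r\eta^2\zeta^2).
\end{equation}

\paragraph{The deleted part.}
The entry $R_{ui}$ sums the terms $\sigma_aP_{ua}Q_{ia}$ with $s(a)\le\max\{s_u,s_i\}$. So it equals the corresponding entry of $(P-P')\Sigma'Q^T$ or of $P\Sigma'(Q-Q')^T$. As $\norm{P},\norm{Q}\le1$,
\begin{equation}\label{eq:R}
\norm{R}_F^2\le\norm{(P-P')\Sigma'}_F^2+\norm{(Q-Q')\Sigma'}_F^2\le\min\Big\{2b^2,\ \rho^2\sum_{v:\,s_v\ge2\eta\zeta}s_v^2\Big\}.
\end{equation}
The last bound holds because deleting entry $(v,a)$ requires $s_v\ge\max\{\sigma_a,2\eta\zeta\}$.

A vertex with $s_v\ge2\eta\zeta$ fails one of the two tests at scale $s_v$. If it fails the load test, then
\[
s_v<\theta d_v(\psi)\le\theta d_v(\psi^0)+\eta\zeta,\qquad\text{so}\qquad s_v\le2\theta d_v(\psi^0).
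\]
If it fails the budget test, then $\bar\rho^2s_v^2\le\sum_ss^2\norm{(Z_s)_v}^2$. Summing over vertices, the sum in \eqref{eq:R} is at most $16\theta^2\norm{\psi^0}^2+2\Gamma^2/\bar\rho^2$. With $\chi^2=p\norm{\psi^0}^2$ and $\rho=\beta\bar\rho$, we obtain
\[
\norm{R}_F^2\le C\beta^2(\chi^2+\Gamma^2).
\]

Both $F$ and $P'\Sigma'Q'^T$ have $\pi$-norm at most $\rho b$, so $\norm{R}_\pi\le2\rho b$. Lemmas \ref{lem:conc} and \ref{lem:pi} now give $\D(R)\le C\beta^2(\chi^2+\Gamma^2+b^2)$. Further, $R$ has rank at most $2r$, so $\norm{R}_*\le2\sqrt r\,b$ by \eqref{eq:R}. Treating $\psi^0$ and $\psi^*$ separately,
\[
\ip GR\le\chi\sqrt{\D(R)}+\eta\zeta\norm{R}_*\le C\beta(\chi^2+\Gamma^2+b^2)+b^2+r\eta^2\zeta^2 .
\]
By \eqref{eq:coco}, $\chi^2\le2\eta^2h(X)$. For small $c_3$, we have $C\beta\le1/16$. Adding \eqref{eq:kept} proves (c). \qed

\section{Proof of Main Result}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}
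Work on the events of Lemmas \ref{lem:conc} and \ref{lem:noise}, which do not depend on $Y^0$. Fix an outer iteration, and put
\[
\bar\Delta^2=\Delta^2+r\eta^2\zeta^2,\qquad h_q=h(X_q),\qquad E_q=X_q-X^*,\qquad S_q=E_0-W_q .
\]
The inner update reads $E_{q+1}=(1-\beta)E_q+\beta S_q$.

\paragraph{The direction.}
The factor $P$ at step $q$ minimizes $\frac12\norm{P\Sigma}_F^2-\ip G{P\Sigma\hat V^T}$ subject to $\norm{P}_{2,\infty}\le2\rho$. The matrix $P^*$ of Lemma \ref{lem:decomp} is feasible, so
\[
\ip G{(P^*-P)\Sigma\hat V^T}\le\tfrac92\Delta^2-\tfrac12\norm{P\Sigma}_F^2 .
\]
The analogous bound holds for $Q$. Add these two bounds, and apply Lemma \ref{lem:spec}(b) to $H$ and Lemma \ref{lem:spec}(c) to $F_1$ and $F_2$. This gives
\[
\ip G{S_q}\le-\tfrac14\big(\norm{P\Sigma}_F^2+\norm{Q\Sigma}_F^2+\Gamma^2\big)+C(\bar\Delta^2+\beta\eta^2h_q).
\]
By Lemma \ref{lem:decomp}(b,c) and Lemma \ref{lem:spec}(a),
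\[
\N(S_q)^2\le C\big(\norm{P\Sigma}_F^2+\norm{Q\Sigma}_F^2+\Gamma^2+\Delta^2\big).
\]
Finally, $\eta\nabla h(X_q)=G-\eta\nabla\Loss(X^*)$ and $|\ip{\nabla\Loss(X^*)}{S_q}|\le\zeta\sqrt r\,\N(S_q)$. The AM--GM inequality and $\beta\eta=c_3$ now give, for an absolute constant $c>0$,
\begin{equation}\label{eq:dir}
\eta\ip{\nabla h(X_q)}{S_q}\le-2c\,\N(S_q)^2+C\bar\Delta^2+Cc_3\,\eta h_q .
\end{equation}

\paragraph{The inner loop.}
Convexity gives $\ip{\nabla h(X_q)}{E_q}\ge h_q$. By \eqref{eq:breg},
\[
h_{q+1}\le(1-\beta)h_q+\beta\ip{\nabla h(X_q)}{S_q}+\beta^2\big(\D(S_q)+\D(E_q)\big).
\]
Here $\D(S_q)\le C\N(S_q)^2$ by \eqref{eq:rip}, and $\D(E_q)\le2h_q/\tau\le\eta h_q$ by \eqref{eq:breg}. Multiply by $\eta$ and insert \eqref{eq:dir}:
\[
\eta h_{q+1}\le(1-\beta+Cc_3\beta)\,\eta h_q-\beta(2c-Cc_3)\N(S_q)^2+C\beta\bar\Delta^2 .
\]
Fix $c_3$ so that $Cc_3\le\min\{c,1/2\}$ and Lemma \ref{lem:spec} applies. Since $\N$ is a norm,
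\[
\N(E_{q+1})^2\le(1-\beta)\N(E_q)^2+\beta\N(S_q)^2 .
\]
So the potential $\mathcal V_q=\eta h_q+c\,\N(E_q)^2$ satisfies
\[
\mathcal V_{q+1}\le(1-\beta/2)\mathcal V_q+C\beta\bar\Delta^2 .
\]
Lemma \ref{lem:decomp}(c), \eqref{eq:rip} and \eqref{eq:breg} give $\mathcal V_0\le C\eta\Delta^2$. As $(1-\beta/2)^K\le1/\eta$, we conclude that $\mathcal V_K\le C\bar\Delta^2$.

\paragraph{The outer loop.}
We have $\D(E_K)\le2h_K/\tau\le2\mathcal V_K/C_2$ and $\N(E_K)^2\le\mathcal V_K/c$. By \eqref{eq:rip},
\[
\norm{X_KJ-X^*}_F^2=\norm{E_KJ}_F^2\le C\big(C_2^{-1}+c_0\big)\bar\Delta^2 .
\]
Fix $C_2$ and $c_0$ so that the right side is at most $\bar\Delta^2/16$. Because $X^*$ has rank $r$, we have $\norm{Y^{t+1}-X_KJ}_F\le\norm{X^*-X_KJ}_F$. The triangle inequality then gives
\[
\norm{Y^{t+1}-X^*}_F^2\le\tfrac14\big(\norm{Y^t-X^*}_F^2+r\eta^2\zeta^2\big).
\]
By induction, $\norm{Y^t-X^*}_F^2\le4^{-t}\norm{Y^0-X^*}_F^2+r\eta^2\zeta^2/3$. Apply Lemma \ref{lem:noise} and note that $\eta/\Xi=C_2/\xi$. Choosing $C_4$ large enough for this bound and for \eqref{eq:standing} completes the proof. \qed

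\subsection{Proof of Corollary \ref{cor:mc}}
Take $\D_+=\D$, whose mean is now $\norm{F}_F^2$. The proof of Lemma \ref{lem:conc} applies with $f_F(u,i)=|F_{ui}|$. In Lemma \ref{lem:noise}, the two second moments become $1/n_1$ and $1/n_2$. Each sample has two vertices and one entry, so $\sum_vd_v(\psi)^2\le4\norm{\psi}^2$ and the Cauchy--Schwarz step in Appendix \ref{app:corr} remain valid. Since $p\ge m/(nn_{\min})$, \eqref{eq:standing} holds for large $C_4$. The form of $A_k$ is used nowhere else. Exact completion is the case $g(z)=z$, $\nu=0$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
We adapt the block construction of \cite{ct}. Give the columns of $V^*$ disjoint supports of size $N/(\mu r)$, with entries $\pm\sqrt{\mu r/N}$ summing to zero. Split the users into $r$ equal groups. Column $a$ of $U^*$ has independent uniform entries $\pm\sqrt{r/N}$ on group $a$, and zeros elsewhere. The resulting $X^*$ has incoherence $\mu$ and satisfies $X^*J=X^*$.

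A sample depends on the sign of user $u$ only if it involves $u$ and an item in the support belonging to $u$'s group. This event has probability $\alpha\le2/(\mu rN)\le1/2$. Let $B$ count the users with no such sample. Then $\E B=N(1-\alpha)^m\ge Ne^{-2\alpha m}\ge\sqrt N$. Since $(1-2\alpha)^m\le(1-\alpha)^{2m}$, the variance of $B$ is at most $\E B$. By Chebyshev's inequality, $B\ge1$ with probability at least $1/2$.

Condition on triplets with $B\ge1$, and take the first such user. That user's sign is independent of the data, and the two possible rows of $X^*$ are at least $2\sigma_r^*\sqrt{r/N}$ apart. So the stated error occurs with conditional probability at least $1/2$. It thus has probability at least $1/4$ on average over the signs, and hence for some fixed choice of them. \qed

\subsection{Proof of Proposition \ref{prop:pgd}}
The proof in \cite{seg} uses the sample size in three lemmas. Their Lemmas 5.4 and 5.7 need $O(\mu_Zr\kappa^2n\ell)$ samples. Their Lemma 5.5, applied with $\epsilon=\tau_Z/50$, supplies the bound
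\begin{equation}\label{eq:quartic}
\frac4m\sum_k\ip{M_{u_k}}{M_{i_k}-M_{j_k}}^2\le10\,\epsilon\gamma\sigma_r^*\norm{M}_F^2
\end{equation}
for factor errors $M\in\R^{n\times r}$ with $\norm{M}_F^2\le\epsilon\sigma_r^*$ and $\norm{M}_{2,\infty}^2\le52\mu_Zr\sigma_1^*/n$. It suffices to prove \eqref{eq:quartic} under our sample condition.

By \eqref{eq:binom} and a union bound, with probability at least $1-\delta/4$, all sets $S$ of users and $S'$ of items satisfy
\[
\#\{k:u_k\in S,\ i_k\in S'\}\le\gamma m|S||S'|+6\ell(|S|+|S'|),
\]
and likewise with $j_k$ in place of $i_k$. Let $y_v=\norm{M_v}^2$. Apply these bounds to $S=\{u:y_u>a\}$ and $S'=\{i:y_i>a'\}$, and integrate over $a,a'\in[0,\norm{y}_\infty]$. The left side of \eqref{eq:quartic} is then at most
\[
\frac8m\sum_ky_{u_k}(y_{i_k}+y_{j_k})\le\Big(4\gamma\norm{M}_F^2+\frac{96\ell}{m}\norm{M}_{2,\infty}^2\Big)\norm{M}_F^2 .
\]
Since $\gamma\ge n^{-2}$, this proves \eqref{eq:quartic} once $m\ge832\,\mu_Zr\kappa n\ell/\epsilon$. \qed

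\end{document}
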